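# Integer Knapsacks That Remain Hard for Variable Branching After Every Unimodular Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every sufficiently large $n$, and for $M$ large relative to $n$, we construct infeasible equality-constrained knapsacks in $n$ variables, each with range of order $M$. On these instances, branch-and-bound (B&B) with variable branching and no cutting planes needs $M^{\Omega(n)}$ nodes after *every* unimodular change of variables. Up to the constant in the exponent, this is the cost of complete enumeration. The bound persists when branching is allowed on any $O(n)$ integer linear forms chosen in advance. For every $n\ge4$, we also give decomposable knapsacks whose Aardal–Hurkens–Lenstra reformulation needs $\Omega(M^{n-3})$ nodes for every LLL-reduced basis.

**Keywords:** integer programming, knapsack problem, lattice reformulation, branch-and-bound proofs.

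## 1 Introduction

Linear programming-based branch-and-bound (B&B) can be slow even on a single constraint. Jeroslow [15] and Chvátal [8] gave 0–1 knapsacks for which branching on variables produces exponentially many nodes. With general integer variables, the difficulty appears already in fixed dimension. Aardal and Lenstra [2] studied *decomposable* knapsacks, whose coefficient vector is $a=pM+r$ with $M$ large. Krishnamoorthy [16] showed that proving their infeasibility can take on the order of $M^{n-1}$ nodes. Each variable has a range of order $M$, so this amounts to complete enumeration.

The usual remedy is a lattice reformulation: one changes the variables once, and then runs ordinary B&B. Such reformulations were proposed by Aardal, Hurkens and Lenstra [1] and by Krishnamoorthy and Pataki [17]. Aardal and Wolsey [3] gave a version that adds integer variables. For decomposable knapsacks with large $M$, basis reduction exposes the direction $p$. Instances that are refuted by branching on $px$ then become trivial [2, 17]. Pataki, Tural and Wong [20] showed that almost all bounded problems with sufficiently large random coefficients are solved at the root after reformulation. In the worst case, Lenstra's algorithm [19] gives a tree whose size depends only on $n$, but it computes a new branching direction at every node.

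This leaves the question of how much a single change of variables can achieve in the worst case. We show that it can improve the exponent $n-1$ by at most a constant factor. For $n\ge71$ we construct infeasible knapsacks in $n$ variables of range $\Theta(n^2M)$ with the following property (Theorem 4.1). If $t\ge n$ and $M\ge t^{Cn}$ is even, then for any list of $t$ integer linear forms, every B&B proof that branches only on these forms has at least

$$M^{\,cn/\log_2(2t/n)\,-\,2}$$

nodes. Here $c$ and $C$ are positive absolute constants, and cutting planes are not used. The list may depend on the whole instance, may have arbitrarily large coefficients, and need not be efficiently computable. Unimodular reformulations are the case $t=n$.

The constant $c$ is small, so this result concerns large $n$. For basis reduction itself we prove a bound for every $n\ge4$. There are decomposable knapsacks on which the reformulation of [1] needs $\Omega(M^{n-3})$ nodes for every LLL-reduced basis, although seven nodes suffice in another basis (Theorem 5.1).

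Lower bounds for B&B with arbitrary disjunctions were obtained by Dadush and Tiwari [9], Dey, Dubey and Molinaro [11], and Gläser and Pfetsch [13]. These apply to reformulations too, but by Lenstra's result they stay bounded when $n$ is fixed and $M$ grows. Dey, Morán and Xu [12] study prescribed lists of disjunctions for binary problems. The closest construction to ours is that of Dash et al. [10], who give lattice-free sets that can be covered only by exponentially many split sets. Our instances likewise contain many pieces that call for different disjunctions. We place these pieces in one knapsack equation, and prove that a piece for which the list is unprepared costs $M^{\Omega(n)}$ nodes when $t=O(n)$.

The proof counts half-integral points with signs. The signs come from a truncated family of parity checks, an idea of Grigoriev [14] and Schoenebeck [21]. The piece is chosen by a random restriction, as in resolution lower bounds [5]. The main new step is Lemma 4.2, which controls the large nodes of a B&B tree without any bound on the coefficients of the branching directions.

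## 2 Branch-and-bound after a reformulation

Let $a=(a_1,\dots,a_n)$ be a row of positive integers with greatest common divisor 1, and let $a_0$ be a positive integer. We consider

$$P=\{x\in\mathbb R^n \mid ax=a_0,\ x\ge0\}, \tag{1}$$

and call $P$ *integer-infeasible* if $P\cap\mathbb Z^n=\emptyset$. The *range* of $x_i$ is $a_0/a_i$.

Let $W$ be an integer $t\times n$ matrix with rows $w_1,\dots,w_t$. A *$W$-proof* for $P$ is a finite binary tree of polyhedra with the following properties.

1. The root is $P$.
2. The children of an internal node $P'$ are $P'\cap\{w_kx\le\beta\}$ and $P'\cap\{w_kx\ge\beta+1\}$, for some $k$ and some $\beta\in\mathbb Z$.
3. Every leaf is empty.

We write $\mathrm N(P,W)$ for the least number of nodes in a $W$-proof, or $\infty$ if there is none. A lower bound on $\mathrm N(P,W)$ holds for every rule for selecting nodes and branching variables. Branching on all integer values of a variable at once can be simulated by binary branching at the cost of a constant factor.

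This definition includes the reformulations mentioned above.

- The substitution $x=Ty$ with $T$ unimodular [17] corresponds to $W=T^{-1}$.
- The reformulation of [1] writes $x=x^0+\sum_{i<n}y_ib_i$, where $x^0\in\mathbb Z^n$ satisfies $ax^0=a_0$, and $b_1,\dots,b_{n-1}$ is a basis of the *kernel lattice* $\{x\in\mathbb Z^n\mid ax=0\}$. Such a basis extends to a basis of $\mathbb Z^n$, so $y=W(x-x^0)$ for an integer matrix $W$. The integer shift $Wx^0$ does not affect the size of a proof.
- More generally, one may introduce any variables that are affine functions on the hyperplane $ax=a_0$ and are integral at its integer points, as in [3]. Each of them contributes one row to $W$.

## 3 An infeasible knapsack problem built from a code

Let $n\ge71$, and let $d$ be the largest multiple of 20 with $7d/2+1\le n$. Then $d\ge n/8$. The *weight* of a vector over $\mathbb F_2$ is its number of nonzero entries. We fix a $(d/2)\times d$ matrix $H$ and a vector $h$, both with 0–1 entries, such that the following hold over $\mathbb F_2$.

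**(H1)** For every nonzero row vector $\lambda\in\mathbb F_2^{d/2}$, the weight of $\lambda H$ exceeds $d/10$.

**(H2)** No vector $\xi\in\mathbb F_2^d$ of weight at most $d/10$ satisfies $H\xi=h$.

These exist by the Gilbert–Varshamov argument. At most $2^{0.47d}$ vectors have weight at most $d/10$. Hence a random $H$ violates (H1) with probability at most $2^{d/2}2^{0.47d-d}<1$. The same count shows that one of the $2^{d/2}$ choices of $h$ satisfies (H2).

Divide the $n$ variables as $x=(\xi,\eta,u,z,\sigma)$. The blocks $\xi,\eta,u$ have $d$ entries each, $z$ has $d/2$ entries, and $\sigma$ has the remaining $n-7d/2\ge1$ entries. For an even integer $M\ge2$, put $U=d^2M$ and consider the system

$$H\xi-2z=-h,\qquad \xi+\eta-Mu=0,\qquad \sum_{j=1}^d u_j=\frac d{10},\qquad \sum_{i=1}^n x_i=U. \tag{2}$$

This system has no nonnegative integer solution. In such a solution, $u$ would have at most $d/10$ nonzero entries, and so would $\xi$. The first block of equations would then contradict (H2).

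We combine the equations into one by the standard aggregation method [6]. Write (2) as $G_ix=g_i$ for $i=1,\dots,m$, in the order displayed. Put $B=8U^2$ and

$$a=\sum_{i=1}^m B^{i-1}G_i,\qquad a_0=\sum_{i=1}^m B^{i-1}g_i. \tag{3}$$

Let $P(n,M)$ be the polytope (1) with these data.

**Lemma 3.1.** *The coefficients in (3) are positive, $\gcd(a_1,\dots,a_n)=1$, and every variable has range between $U/2$ and $2U$. The polytope $P(n,M)$ is integer-infeasible, and it contains every nonnegative real solution of (2).*

*Proof:* All entries of the $G_i$ and all $g_i$ are at most $U$ in absolute value, and $G_m$ is the all-ones row. Hence $a_j/B^{m-1}$ differs from 1, and $a_0/B^{m-1}$ differs from $U$, by at most $2U/B\le1/4$. This gives positivity and the bounds on the ranges. It also gives $\sum_i x_i\le2U$ on $P(n,M)$, and therefore

$$|G_ix-g_i|\le3U^2<B\qquad\text{for all } x\in P(n,M) \text{ and all } i. \tag{4}$$

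Suppose $x\in P(n,M)$ is integral. In the equation $\sum_iB^{i-1}(G_ix-g_i)=0$, the first nonzero value $G_ix-g_i$ would be divisible by $B$, contrary to (4). Thus $x$ solves (2), which is impossible. The containment is immediate from (3).

Finally, the columns of $\sigma$, $\eta$ and $u$ in (2) generate the unit vectors of all rows after the first block. By (H1), $H$ has full row rank modulo 2, so the columns of $\xi$ and $z$ supply the remaining unit vectors. Some integer $x$ therefore has $G_1x=1$ and $G_ix=0$ for $i>1$. For this $x$ we have $ax=1$. □

## 4 Branch-and-bound on the reformulated problem

Each 0–1 choice of $u$ selects a piece of $P(n,M)$, and the piece is integer-infeasible because some sum of rows of $H$ is even on the support of $u$. The relevant sums change with $u$. The next theorem shows that no short list of directions can handle all the pieces.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following holds. Let $t\ge n\ge71$, and let $M\ge t^{Cn}$ be even. Then every integer $t\times n$ matrix $W$ satisfies*

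$$\mathrm N\big(P(n,M),W\big)\ \ge\ M^{\,cn/\log_2(2t/n)\,-\,2}. \tag{5}$$

*In particular, every unimodular reformulation needs at least $M^{cn-2}$ nodes.*

*Proof:* Adding rows to $W$ cannot increase $\mathrm N$, so we add the $d$ rows that represent $\xi_1,\dots,\xi_d$. This at most doubles $t$. Until the last paragraph of the proof, $t$ denotes the new number of rows. Whenever we use that $M$ is large, the requirement has the form $M\ge t^{O(d)}$, and is met by the choice of $C$.

For $J\subseteq[d]=\{1,\dots,d\}$, let $\mathbb Z^J$ be the set of vectors in $\mathbb Z^d$ that vanish outside $J$. For $F\subseteq[d]$, put

$$Q_F=\{\xi\in\mathbb Z^F\mid 1\le\xi_j\le M\text{ for } j\in F\}.$$

Suppose $|F|=d/10$. For $\xi\in Q_F$, define $x(\xi)$ by taking $u$ to be the indicator vector of $F$, and setting

$$\eta=Mu-\xi,\qquad z=\tfrac12(H\xi+h).$$

The entry $\sigma_1$ is determined by the last equation of (2), and the other entries of $\sigma$ are zero. The entries outside $\sigma$ sum to at most $|F|(M+1)+\frac d4(|F|M+1)\le U$. Thus $x(\xi)\ge0$, and $x(\xi)\in P(n,M)$.

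The point $x(\xi)$ is an affine function of $(\xi,u)$. Hence there are row vectors $f_1,\dots,f_t\in\mathbb R^d$, *independent of $F$*, such that

$$w_kx(\xi)=f_k\xi+(\text{a constant depending on } k \text{ and } F). \tag{6}$$

The unit vectors are among the $f_k$. For $\lambda\in\mathbb F_2^{d/2}$, let

$$\chi_\lambda(\xi)=(-1)^{\lambda(H\xi+h)}.$$

Modulo 2, each entry of the integer vector $2x(\xi)$ is a fixed linear combination of the entries of $H\xi+h$. So there are $\lambda_1,\dots,\lambda_t\in\mathbb F_2^{d/2}$, also independent of $F$, such that

$$w_kx(\xi)\in\mathbb Z\ \text{ if }\chi_{\lambda_k}(\xi)=1,\qquad w_kx(\xi)\in\mathbb Z+\tfrac12\ \text{ if }\chi_{\lambda_k}(\xi)=-1. \tag{7}$$

A *cell* of $Q_F$ is a subset of $Q_F$ defined by weak lower and upper bounds on $f_1\xi,\dots,f_t\xi$. We will show that only a few parities can be unbalanced on large cells, and that one short list of these parities serves all $F$. Fix an integer $s\ge1$, to be specified later, and put

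$$\Delta=\binom{t+17s}{17s},\qquad \Lambda=\lfloor M^{3/4}\rfloor,\qquad L=\lfloor M^{1/8}\rfloor .$$

We write $\#_JS=|S\cap\mathbb Z^J|$. If $S\subseteq\mathbb R^d$ is bounded, convex and symmetric about the origin, and $\kappa$ is a positive integer, then

$$\#_J(\kappa S)\le(2\kappa)^d\,\#_JS. \tag{8}$$

Indeed, two points of $\kappa S\cap\mathbb Z^J$ that are congruent modulo $2\kappa$ differ by $2\kappa$ times a point of $S\cap\mathbb Z^J$.

**Lemma 4.2.** *There is a set $\mathcal A\subseteq\mathbb F_2^d$, depending only on $f_1,\dots,f_t$, $s$ and $M$, with $0\in\mathcal A$ and $|\mathcal A|\le\Delta^4$, that has the following property. Let $F\subseteq[d]$, and let $Y\subseteq Q_F$ have at least $M^{|F|-s}$ points. Put*

$$\omega_k=\max_{\xi\in Y}f_k\xi-\min_{\xi\in Y}f_k\xi,\qquad K=\{b\in\mathbb R^d\mid |f_kb|\le\omega_k\text{ for all }k\}.$$

*If $v\in\mathbb F_2^d$ agrees on $F$ with no member of $\mathcal A$, then $vb$ is odd for some $b\in\mathbb Z^F\cap(d/L)K$.*

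*Proof:* Suppose that $vb$ is even for every $b\in\mathbb Z^F\cap(d/L)K$. We show that $v$ agrees on $F$ with a vector that can be reconstructed from four pieces of data, without knowledge of $F$ or $Y$. Each piece will have at most $\Delta$ possible values. Note that $Y-Y\subseteq K\subseteq[-M,M]^d$.

*Step 1: a small set of coordinates.* Let $I\subseteq F$ be inclusion-maximal such that no nonzero $b\in\mathbb Z^I$ has $\Lambda b\in K$. Two points of $Y$ that agree outside $I$ and are congruent modulo $\Lambda$ must be equal. Hence

$$M^{|F|-s}\le|Y|\le M^{|F|-|I|}\Lambda^{|I|}\le M^{|F|-|I|/4},$$

and so $|I|\le4s$. By maximality, for each $j\in F\setminus I$ there is $b_j^*\in\mathbb Z^{I\cup\{j\}}$ with nonzero $j$th entry and $\Lambda b_j^*\in K$.

*Step 2: rounding the widths.* We replace the real numbers $\omega_k$ by thresholds that are specified by approximate counts of points in $\mathbb Z^I$. Start with $K_0=[-M,M]^d$. For $k=1,\dots,t$, put

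$$K_k'=K_{k-1}\cap\{|f_kb|\le\omega_k\},$$

and let $e_k$ be the least nonnegative integer with $\#_IK_k'\le M^{e_k/4}$. Then put

$$K_k=K_{k-1}\cap\{|f_kb|<\theta_k\},$$

where $\theta_k\in(0,\infty]$ is as large as possible subject to $\#_IK_k\le M^{e_k/4}$. Since $K_{k-1}\cap\mathbb Z^I$ is finite and the inequality defining $K_k$ is strict, this largest value exists and exceeds $\omega_k$. All these sets are convex and symmetric, and

$$K\subseteq K_k'\subseteq K_k,\qquad \#_IK_k\le M^{1/4}\,\#_IK_k'. \tag{9}$$

We have $K'_{k+1}\subseteq K_k$, and $\#_IK_0\le(2M+1)^{4s}\le M^{17s/4}$. Therefore

$$17s\ge e_1\ge e_2\ge\dots\ge e_t\ge0. \tag{10}$$

The set $K_t$ is determined by $I$ and $e=(e_1,\dots,e_t)$.

*Step 3: short vectors of $K_t$ are short in $K$.* Let $j\in F\setminus I$ and $J=I\cup\{j\}$. We claim that

$$b\in\mathbb Z^J\ \text{ and }\ \Lambda b\in K_t\quad\Longrightarrow\quad Lb\in K. \tag{11}$$

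Suppose instead that $L|f_kb|>\omega_k$ for some $k$. Let $S=2K_k'\cap\mathbb Z^J$. This set contains the distinct points $b'+ib_j^*$ with $b'\in K_k'\cap\mathbb Z^I$ and $1\le i\le\Lambda$. Thus $|S|\ge\Lambda\,\#_IK_k'$.

On $S$, the form $f_k$ takes values in $[-2\omega_k,2\omega_k]$. The translates $S+4Lib$, for integers $0\le i\le\Lambda/(4L)$, are therefore pairwise disjoint. They lie in $2K_k'+K_t\subseteq3K_k$, so

$$\#_J(3K_k)\ \ge\ \frac{\Lambda^2}{4L}\,\#_IK_k'\ \ge\ \frac{M^{11/8}}{16}\,\#_IK_k'.$$

On the other hand, the $j$th coordinate takes at most $7M$ integer values on $3K_k$. Two points of $3K_k\cap\mathbb Z^J$ with the same $j$th coordinate differ by a point of $6K_k\cap\mathbb Z^I$. By (8) and (9),

$$\#_J(3K_k)\ \le\ 7M\cdot12^d\,\#_IK_k\ \le\ 7\cdot12^dM^{5/4}\,\#_IK_k'.$$

These two estimates contradict each other for large $M$. This proves (11).

*Step 4: reconstructing $v$.* Fix an enumeration of $\mathbb Z^d$. For each $j\in[d]\setminus I$, let $b_j$ be the first vector of $\mathbb Z^{I\cup\{j\}}$ with nonzero $j$th entry and $\Lambda b_j\in K_t$, if there is one. Define a rational $|I|\times d$ matrix $E$ as follows. Its columns indexed by $I$ form the identity matrix. Its column $j\notin I$ is determined by $Eb_j=0$ if $b_j$ exists, and is zero otherwise. The matrix $E$ depends only on $I$ and $e$.

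For $j\in F\setminus I$, the vector $b_j$ exists because $b_j^*$ is a candidate, and $Lb_j\in K$ by (11). These vectors form a basis of the real span of the lattice

$$\Gamma=\{b\in\mathbb Z^F\mid Eb=0\}.$$

So $\Gamma$ is generated by its points of the form $\sum_{j\in F\setminus I}\mu_jb_j$ with $0\le\mu_j\le1$. All such points lie in $(d/L)K$. By our assumption, $vb$ is therefore even for every $b\in\Gamma$.

Choose $I'\subseteq F$ with $|I'|=|I|$ so that the square submatrix $E_{I'}$ has nonzero determinant of least 2-adic valuation. Put $E'=E_{I'}^{-1}E$, with rows indexed by $I'$. By Cramer's rule, the entries of $E'$ in the columns of $F$ have odd denominators.

For $j\in F\setminus I'$, consider the vector with entry 1 in position $j$, entries $-E'_{ij}$ in the positions $i\in I'$, and zeros elsewhere. It lies in the kernel of $E$, so an odd multiple of it belongs to $\Gamma$. It follows that

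$$v_j\equiv\sum_{i\in I'}v_iE'_{ij}\pmod 2. \tag{12}$$

This also holds trivially for $j\in I'$. When $I$ is empty, the sum is zero.

Define $v'\in\mathbb F_2^d$ by the right side of (12) in every column where all the denominators are odd, and by zero in the other columns. Then $v'$ agrees with $v$ on $F$. It is determined by $I$, $e$, $I'$, and the set $\{i\in I'\mid v_i=1\}$.

By (10), there are at most $\Delta$ choices of $e$. Each of the other three data is a subset of $[d]$ of size at most $4s$, and there are at most $\binom{d+4s}{4s}\le\Delta$ such subsets. Let $\mathcal A$ consist of all vectors $v'$ that arise in this way. The choice $v=0$ gives $0\in\mathcal A$. □

**Lemma 4.3.** *Let $F\subseteq[d]$, and let $X$ be a cell of $Q_F$. If $v\in\mathbb F_2^d$ agrees on $F$ with no member of $\mathcal A$, then*

$$\Big|\sum_{\xi\in X}(-1)^{v\xi}\Big|\ \le\ (2t+1)^dM^{|F|-s}+M^{-1/10}|X|. \tag{13}$$

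*Proof:* Put $q=2t+1$, and split $X$ into its at most $q^d$ residue classes modulo $q$. The classes with fewer than $M^{|F|-s}$ points account for the first term of (13). Let $Y$ be one of the other classes, and take $\omega_k$, $K$ and $b$ from Lemma 4.2.

For each $k$, choose a maximizer and a minimizer of $f_k$ on $Y$. Add one more point of $Y$, allowing repetitions. These $q$ points are congruent modulo $q$, so their average $\bar\xi$ lies in $\mathbb Z^F$. The value $f_k\bar\xi$ lies between the minimum and the maximum of $f_k$ on $Y$, at distance at least $\omega_k/q$ from each. All the bounds defining $X$, including those of $Q_F$, are bounds on the $f_k$. Hence $\bar\xi+\big((K/q)\cap\mathbb Z^F\big)\subseteq X$. By (8),

$$\#_F(2K)\le(4q)^d\,\#_F(K/q)\le(4q)^d|X|. \tag{14}$$

By convexity, $Y$ meets each progression $\xi+\mathbb Z\,qb$ in consecutive terms. The sign $(-1)^{v\xi}$ alternates along the progression, because $q$ and $vb$ are odd. So the sum over $Y$ is at most $\nu$ in absolute value, where $\nu$ is the number of these progressions that meet $Y$.

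Fix $\xi^0\in Y$, and choose one point $\xi\in Y$ from each of the $\nu$ progressions. The points $\xi-\xi^0+iqb$, for integers $0\le i\le L/(qd)$, are distinct and lie in $2K$. By (14),

$$\nu\le\frac{qd\,(4q)^d}{L}\,|X|.$$

Summing over the classes gives at most $qd(4q^2)^d|X|/L$. For large $M$, this is at most $M^{-1/10}|X|$. □

We now finish the proof of Theorem 4.1. Put $\ell=\log_2(2t/d)\ge1$ and $s=\lfloor\varepsilon d/(17\ell)\rfloor$, where $\varepsilon\in(0,1)$ is a small absolute constant. We will show that $\mathrm N\ge M^{s-1}$. This is trivial if $s=0$, so assume $s\ge1$. The standard estimate for binomial coefficients gives

$$\ln\Delta\ \le\ 17s\Big(1+\ln\frac{2t}{17s}\Big)\ \le\ \frac{\varepsilon d}{\ell}\Big(1+\ln\frac{2^\ell\ell}{\varepsilon}\Big)\ \le\ \varepsilon d\Big(2+\ln\frac1\varepsilon\Big).$$

We fix $\varepsilon$ so small that $\Delta^9\le\exp(d/200)$.

Let $\mathcal C$ be the set of all $\lambda\in\mathbb F_2^{d/2}$ such that $v+\lambda H$ has weight at most $d/20$ for some $v\in\mathcal A$. By (H1), each $v$ accounts for at most one $\lambda$. Thus $0\in\mathcal C$ and $|\mathcal C|\le\Delta^4$. Put $\lambda_0=0$, and consider those vectors

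$$v+(\lambda+\lambda_k)H,\qquad v\in\mathcal A,\quad\lambda\in\mathcal C,\quad 0\le k\le t,$$

whose weight exceeds $d/20$. There are at most $(t+1)\Delta^8\le\Delta^9$ of them, and they do not depend on $F$. A uniformly random set $F$ of size $d/10$ misses the support of any given one with probability at most $(9/10)^{d/20}<\exp(-d/200)$. We can therefore fix $F$ so that none of them vanishes on $F$. This has two consequences.

**(a)** If $\lambda\in\mathcal C$ is nonzero, then $\lambda H$ does not vanish on $F$. This is the case $v=0$, $k=0$, together with (H1).

**(b)** If $\lambda\in\mathcal C$ and $\lambda+\lambda_k\notin\mathcal C$, then $(\lambda+\lambda_k)H$ agrees on $F$ with no member of $\mathcal A$.

Assign to each $\xi\in Q_F$ the signed mass

$$\rho(\xi)=\sum_{\lambda\in\mathcal C}\chi_\lambda(\xi).$$

Since $M$ is even, (a) shows that $\chi_\lambda$ sums to zero over $Q_F$ for every nonzero $\lambda\in\mathcal C$. Hence

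$$\sum_{\xi\in Q_F}\rho(\xi)=M^{|F|}. \tag{15}$$

Consider a $W$-proof with $\mathrm N$ nodes. For $\xi\in Q_F$, follow $x(\xi)$ down from the root. The leaves are empty, so the point stops at an internal node, where it satisfies neither side of the disjunction. If this disjunction is given by $w_k$ and $\beta$, then $w_kx(\xi)=\beta+\frac12$ by (7). By (6), the set $X$ of all $\xi$ that stop at this node is a cell, and $\chi_{\lambda_k}=-1$ on $X$. These cells partition $Q_F$.

On a nonempty such cell, we have $\lambda_k\ne0$ and $\chi_{\lambda+\lambda_k}=-\chi_\lambda$. If both $\lambda$ and $\lambda+\lambda_k$ lie in $\mathcal C$, their terms in $\rho$ cancel on $X$. For each remaining $\lambda\in\mathcal C$,

$$\Big|\sum_{\xi\in X}\chi_\lambda(\xi)\Big|=\Big|\sum_{\xi\in X}(-1)^{(\lambda+\lambda_k)H\xi}\Big|,$$

and (b) allows us to apply Lemma 4.3 to the right side. Summing over all $\lambda$ and all cells, and using (15) and $|\mathcal C|\le2^{d/2}$, we obtain

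$$M^{|F|}\ \le\ 2^{d/2}\Big(\mathrm N\,(2t+1)^dM^{|F|-s}+M^{|F|-1/10}\Big).$$

For large $M$, this gives

$$\mathrm N\ \ge\ \frac{M^s}{2^{d/2+1}(2t+1)^d}\ \ge\ M^{s-1}.$$

Finally, return to the original value of $t$. Since $d\ge n/8$, we have $\ell\le\log_2(32t/n)\le5\log_2(2t/n)$. Hence (5) holds with $c=\varepsilon/680$. □

## 5 A decomposable knapsack problem

The instances of Section 3 have very large coefficients, because they must defeat every reformulation. To defeat basis reduction, the form $a=pM+r$ with fixed $p$ and $r$ is enough.

Fix $n\ge4$, and put $k=n-2$ and $Q=2^n$. Choose $\ell\ge4Q^k$ such that $[\ell,2\ell]$ contains $k$ distinct primes $q_1,\dots,q_k$. Let $D$ be their product. Define

$$p=\Big(D,\ D,\ \frac D{q_1},\ \frac{QD}{q_2},\ \dots,\ \frac{Q^{k-1}D}{q_k}\Big),\qquad r=(2,3,0,\dots,0),$$

$$a=pM+r,\qquad a_0=M^2+1. \tag{16}$$

The coefficients are coprime, since $a_2-a_1=1$. Also $\gcd(p_3,\dots,p_n)=1$, since $p_3$ divides $D$ and $q_i$ does not divide $p_{i+2}$.

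For $M\ge2$, every $x\in P$ satisfies $0\le rx\le3a_0/(DM)<M$. An integer point of $P$ would have $rx\equiv1\pmod M$, and hence $2x_1+3x_2=1$. So $P$ is integer-infeasible.

We use one property of LLL-reduced bases [18, Proposition 1.12]. If a lattice of rank $n-1$ contains $k$ linearly independent vectors of Euclidean length at most $R$, then the first $k$ vectors of any LLL-reduced basis have length at most $2^{(n-2)/2}R$.

**Theorem 5.1.** *Fix $n\ge4$, and let $M$ be sufficiently large. For every LLL-reduced basis $b_1,\dots,b_{n-1}$ of the kernel lattice of (16), branching on the variables $y_i$ of the reformulation $x=x^0+\sum_iy_ib_i$ needs $\Omega(M^{n-3})$ nodes. The implied constant is independent of $M$ and of the basis. For another basis of the same lattice, seven nodes suffice.*

*Proof:* Let $V=\{x\in\mathbb Z^n\mid px=rx=0\}$. Reducing the equation $px=0$ modulo each $q_i$ shows that $V$ consists of the vectors

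$$(3\tau,\,-2\tau,\,-q_1z_1,\,\dots,\,-q_kz_k),\qquad z\in\mathbb Z^k,\quad\tau=\sum_{i=1}^kQ^{i-1}z_i.$$

The unit vectors $z$ give $k$ independent vectors of length at most $3\ell$. Hence $b_1,\dots,b_k$ have length at most $3\cdot2^{(n-2)/2}\ell<Q\ell$.

A kernel vector outside $V$ has $rx=-M\,px\ne0$, so its length is at least $M/4$. For large $M$, it follows that $b_1,\dots,b_k\in V$. For a nonzero vector of $V$ with $\tau=0$, the first nonzero $z_i$ is divisible by $Q$, so the length is at least $Q\ell$. Therefore the value $\gamma_i$ of $\tau=x_1+x_2$ at $b_i$ satisfies

$$1\le|\gamma_i|\le Q\ell\qquad(i=1,\dots,k).$$

The affine space $\Pi=\{px=M,\ rx=1\}$ contains an integer point with $(x_1,x_2)=(-1,1)$. We may take this point as $x^0$, since a change of $x^0$ shifts $y$ by an integer vector. Then $\Pi$ is given by $y_{n-1}=0$, and we use $y=(y_1,\dots,y_k)$ as coordinates on it. On $\Pi$ we have $x_1+x_2=\gamma y$. Where $\gamma y=\frac12$, we have $(x_1,x_2)=(\frac12,0)$.

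Let $y^*$ be the point of $\Pi$ with $\gamma y^*=\frac12$ and $p_ix_i=(M-D/2)/k$ for all $i\ge3$. The vectors $b_1,\dots,b_k$ are bounded independently of $M$. So there is a constant $\delta>0$ such that $x_3,\dots,x_n\ge0$ on the cube $\|y-y^*\|_\infty\le\delta M$. Every point of this cube with $\gamma y=\frac12$ lies in $P$.

Let $Y$ be the set of integer points of the cube with $-|\gamma_1|<\gamma y\le0$. Every choice of integers $y_2,\dots,y_k$ within $\delta M/(2kQ\ell)$ of $y_2^*,\dots,y_k^*$ extends to a point of $Y$. Hence $|Y|=\Omega(M^{k-1})$.

Each point of $Y$ is integral, so it satisfies the branching bounds of some leaf. Suppose $y,y'\in Y$ satisfy the bounds of the same leaf. Form $y''$ by taking, in each coordinate $i$, whichever of $y_i,y_i'$ has the larger product with $\gamma_i$. The segment from $y$ to $y''$ lies in the cube and satisfies the bounds of the leaf. It cannot meet $P$, so $\gamma y''\le0$. Thus

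$$\sum_{i=1}^k|\gamma_i|\,|y_i-y_i'|=2\gamma y''-\gamma y-\gamma y'<2|\gamma_1|.$$

Each leaf therefore accounts for a bounded number of points of $Y$, and there are $\Omega(M^{k-1})=\Omega(M^{n-3})$ leaves.

For the last statement, note that $x\mapsto(px,\ x_1+x_2)$ maps the kernel lattice onto $\mathbb Z^2$. Indeed, given integers $(\pi,\tau)$, first solve $2x_1+3x_2=-M\pi$ and $x_1+x_2=\tau$, and then solve $\sum_{i\ge3}p_ix_i=\pi-D\tau$. So there is a basis in which $px$ and $x_1+x_2$ are two of the variables, up to integer shifts. On $P$ we have $M-1<px<M+1$, and two branchings leave only the node with $px=M$. There $\frac13\le x_1+x_2\le\frac12$, and a third branching completes the proof. □

Theorem 5.1 is consistent with the positive results of [2, 17]. The reduced basis does expose the direction $p$. For the right-hand side in (16), however, one value of $px$ survives, and the reduced basis is badly suited to the remaining subproblem.

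## 6 Analysis of the bounds

We first compare Theorem 4.1 with enumeration. Suppose all the variables of an integer-infeasible knapsack have range at most $R$. Fixing $x_1,\dots,x_{n-1}$ in turn, and branching once on $x_n$, gives a proof with fewer than $4(R+2)^{n-1}$ nodes. For a lower bound, apply Theorem 4.1 with the largest even $M$ satisfying $2d^2M\le R$. This gives the following.

**Corollary 6.1.** *Let $n$ be sufficiently large, and let $R$ be sufficiently large in terms of $n$. Then*

$$R^{cn/2}\ \le\ \max_P\ \min_W\ \mathrm N(P,W)\ \le\ 4(R+2)^{n-1},$$

*where $P$ runs over the integer-infeasible knapsacks in $n$ variables of range at most $R$, and $W$ runs over the unimodular $n\times n$ matrices.*

The encoding length of $P(n,M)$ is $O(n^2\log(nM))$. In every sufficiently large fixed dimension, the lower bound is therefore exponential in the length of the input.

The same instances have small proofs if a new direction may be chosen at each node. Suppose the equations of (2) with index greater than $i$ hold at a node. By (3) and (4), $|G_ix-g_i|\le6U^2/B<1$ there, so two branchings enforce equation $i$. Once all the equations hold, branch on $u_j\le0$ or $u_j\ge1$ for every $j$. At a nonempty node, $\xi$ now vanishes outside a set $F$ of size at most $d/10$. By (H2), there is a 0–1 row $\lambda$ such that $\lambda H$ is even on $F$ and $\lambda h$ is odd. At this node,

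$$\lambda z-\sum_{j\in F}\frac{(\lambda H)_j}{2}\,\xi_j=\frac{\lambda h}{2}\notin\mathbb Z,$$

so one more branching finishes the node. The resulting proof has $O(2^{2n/7})$ nodes for every $M$. Together with (5), this shows that the number of directions needed to keep the size of the proof bounded as $M\to\infty$ is $2^{\Theta(n)}$ for this family.

In our construction, $a_0=M^{\Theta(n)}$ for large $M$. The next result shows that large coefficients are necessary. Its halving argument is the one used by Beame et al. [4] for Tseitin formulas. For a knapsack, all the directions that it needs fit into one unimodular matrix.

**Proposition 6.2.** *For $n\ge2$, one can compute from $a$, in polynomial time, a unimodular matrix $W$ such that*

$$\mathrm N(P,W)\le4(a_0+2)^{\lceil\log_2n\rceil-1}$$

*for every $a_0$ for which $P$ is integer-infeasible.*

*Proof:* For a nonempty set $I$ of indices, let $g_I=\gcd(a_i\mid i\in I)$ and $\phi_I=\sum_{i\in I}(a_i/g_I)x_i$. Split $\{1,\dots,n\}$ recursively into halves whose sizes differ by at most one. If $I$ is split into $I_1$ and $I_2$, then $\phi_I$ is a combination of $\phi_{I_1}$ and $\phi_{I_2}$ with coprime positive coefficients. The Euclidean algorithm gives a form $y_I$ such that $(\phi_{I_1},\phi_{I_2})\mapsto(\phi_I,y_I)$ is unimodular. Composing these maps shows that $ax$ and the $n-1$ forms $y_I$ give the rows of a unimodular matrix $W$.

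Consider a node at which $\phi_I$ is fixed to an integer in $[0,a_0]$ that it does not attain on nonnegative integer vectors. The root is such a node, and necessarily $|I|\ge2$. At most $a_0+1$ consecutive integer values of $y_I$ make both $\phi_{I_1}$ and $\phi_{I_2}$ nonnegative. Branch on these values, which creates two additional empty leaves. For each value, one of the two halves is fixed to a number that it does not attain, and we continue with that half.

If $|I|=2$, there is no such value of $y_I$, and two leaves suffice. By induction, $2(a_0+2)^{j-1}$ leaves suffice when $|I|\le2^j$. □

Thus a family that needs $M^{\Omega(n)}$ nodes in every unimodular reformulation must have $a_0\ge M^{\Omega(n/\log n)}$. The bit length of our right-hand sides is within a factor $O(\log n)$ of this limit.

For a decomposable knapsack with fixed $p$ and $r$, infeasibility implies $a_0=O(M^2)$ [7]. Proposition 6.2 then gives a reformulation with $O(M^{2\lceil\log_2n\rceil-2})$ nodes. On the same class, the original variables can need on the order of $M^{n-1}$ nodes [16], and reduced kernel bases can need on the order of $M^{n-3}$.

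## 7 Conclusions and Remarks

Measured by the range of the variables, the worst-case exponent of B&B on integer knapsacks remains linear in $n$ after the best unimodular reformulation. Adding $O(n)$ further integer linear forms does not change this. The freedom of Lenstra's algorithm to choose new directions inside the tree is therefore essential, even for a single equation.

Several questions remain open. We have not tried to optimize $c$, and we do not know the best constant in the exponent of Corollary 6.1. We also do not know whether the factor $\log_2(2t/n)$ in (5) can be reduced. If size is measured by $a_0$ instead of the range, our results place the optimal exponent for large $n$ between a positive absolute constant and $\lceil\log_2n\rceil-1$. Finally, the lower bounds do not cover cutting planes, or auxiliary variables such as binary digits that are not affine functions of $x$.
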